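# Minimax Sparse Precision Estimation with p²/s Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation is needed to estimate a $p\times p$ precision matrix with $s$ significant entries per column at the optimal statistical rate. Known solvers with this guarantee do at least the work of forming all $p^2$ sample covariances. We give an algorithm that attains the minimax spectral norm rate, with no logarithmic loss in accuracy, from $\tilde O(p^2/s)$ inner products. It applies to well-conditioned models with $s$ up to a fixed power of $p$, and to sample sizes within logarithmic factors of the consistency threshold. With fast matrix multiplication it runs in time $p^{2+o(1)}/s$. The algorithm solves a few random columns accurately and uses them to correct all the others. Like CLIME, it needs only an entrywise deviation bound on the covariance. Under that hypothesis, we prove that $p^2/s$ adaptive linear measurements are necessary, and that the Frobenius and matrix $L_1$ guarantees require $p^2$, both up to a logarithm. Finally, under the Strong Exponential Time Hypothesis, the running time cannot be below $p^{2-o(1)}/s^2$.

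## 1 Introduction

Suppose we observe $n$ samples in $\mathbb R^p$ with covariance $\Sigma$ and sparse precision matrix $\Omega=\Sigma^{-1}$. Let $A\in\mathbb R^{p\times n}$ hold the centered and scaled data, so that $C=AA^T$ is the sample covariance. The CLIME estimator [4] solves

$$\min \sum_{i,j}|\hat\Omega_{ij}|\quad\text{s.t.}\quad \|C\hat\Omega-I\|_\infty\le\lambda. \tag{1}$$

Wang, Banerjee, Hsieh, Ravikumar and Dhillon [21] scaled (1) to a million variables by solving blocks of columns with matrix multiplications. One iteration over all columns costs $O(np^2)$ operations. Parallelism spreads this work over many cores, but the total stays quadratic in $p$ even though the answer is sparse. We ask whether the quadratic cost belongs to the estimation problem or only to its solvers.

As emphasized in [21], the guarantees of CLIME use the data only through a bound

$$\|C-\Sigma\|_\infty\le\tau, \tag{2}$$

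where $\tau\asymp\sqrt{\log p/n}$ for sub-Gaussian samples. We adopt (2) as our only assumption on the symmetric matrix $C$. For a constant $M\ge2$, we assume

$$\lambda_{\min}(\Omega)\ge 1/M,\qquad \|\Omega\|_{L_1}\le M,\qquad \max_i\sum_m\min(|\Omega_{mi}|,\tau)\le s\tau. \tag{3}$$

The last condition holds when each column has at most $s$ nonzeros. It also holds on the $\ell_q$ ball $\max_i\sum_m|\Omega_{mi}|^q\le s_0$, with $s=s_0\tau^{-q}$. Under (2) and (3), CLIME has error $O(s\tau)$ in the spectral and matrix $L_1$ norms, and $O(\tau\sqrt{ps})$ in Frobenius norm. These rates are minimax [5].

In this paper, we show that these guarantees have different costs. Call the evaluation of $u^TCv$ a *query*. It is one inner product between $A^Tu$ and $A^Tv$. First, spectral error $O(s\tau)$ is attainable with $\tilde O(p^2/s)$ queries, and in truly subquadratic time when $s$ is a small power of $p$. Second, this query bound is optimal up to logarithms, while the other two guarantees need nearly $p^2$ queries. Lastly, under the Strong Exponential Time Hypothesis (SETH), no truly subquadratic algorithm exists for bounded $s$.

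The main difficulty is inversion. An entry of $\Omega$ depends on many weak edges, and within our budget most weak edges are never seen. Their joint effect can both hide true edges and create false ones. We show that this effect is governed by the four-cycles among the unseen edges. We then show that edges on many four-cycles can be located and estimated from a small sample of accurately solved columns.

Our work belongs to the effort to make covariance computations subquadratic. Large scale solvers such as [8, 21, 23] process all pairs of variables. The method of [18] assumes that the sample covariance is itself approximately sparse, and the neighbor search of [16] has no minimax guarantee. Correlation detection [20, 11], used for robust sparse estimation in [17], is truly subquadratic when the entries sought exceed the background by a polynomial factor. At the minimax rate they exceed it only by a constant. To our knowledge, no published precision estimator attains this rate in truly subquadratic time.

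We use several known tools: signed aggregation [20, 15], iterative thresholding with a decreasing threshold [22], multilevel sampling [7], the margin argument of [14], one-step debiasing [10], and entry sampling in spectral norm [2]. Removing dense pieces to destroy short cycles appears, for a different purpose, in [1].

**Notation:** $\|X\|$ is the spectral norm, $\|X\|_F$ the Frobenius norm, $\|X\|_\infty$ the largest absolute entry, and $\|X\|_{L_1}$ the largest absolute column sum. Absolute values, minima, inequalities and the product $\circ$ act elementwise. The $i$-th columns of $\Omega$ and $I$ are $\omega_i$ and $e_i$. We write $\mathrm{soft}(x,\mu)=\mathrm{sign}(x)(|x|-\mu)_+$ and $\ell=\log p$. Constants in $O(\cdot)$ depend only on $M$, $\tilde O(\cdot)$ hides powers of $\ell$, and $p$ is sufficiently large. Time counts arithmetic operations, and outputs are lists of nonzeros.

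## 2 Landmark Algorithm for Sparse Precision Estimation

Let $B$ be a symmetric pilot estimate with bounded $L_1$ norm, and let $D=B-\Omega$. Its debiased version satisfies

$$H:=2B-BCB=\Omega-D\Sigma D-B(C-\Sigma)B. \tag{4}$$

The last term has entries $O(\tau)$. If $D\Sigma D$ were negligible, thresholding $H$ would give the optimal rate.

We need not form $H$. Entries of size $\theta$ can be located at a cost of about $(\tau/\theta)^2$ queries per position searched. In spectral norm it suffices to search a fraction $\theta^2/(s\tau^2)$ of the positions and reweight the entries found. The product of these two factors is $1/s$ at every scale.

The same budget, however, solves all columns only to resolution $\sqrt s\,\tau$. Such a pilot can leave entries of $D\Sigma D$ far above $\tau$. Steps 2–4 of Algorithm 1 build a better pilot. Section 3 specifies each step.

**Algorithm 1** Landmark estimation

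1. **Input:** query access to $C$, and $M,s,\tau$.
2. **Landmarks:** solve random sets of columns, using fewer columns at finer resolutions.
3. **Pattern:** collect the set $S$ of pairs joined by short walks through landmarks.
4. **Fit:** estimate $\Omega$ on $S$ by one small convex program per column, giving $B$.
5. **Sample:** compute a random sparse approximation $\hat T$ of $T=\mathrm{soft}(2B-BCB,\lambda)$, where $\lambda=8M^2\tau$.
6. **Output:** $\hat\Omega=(\hat T+\hat T^T)/2$.

The following results give its accuracy and cost. The proofs are in Appendix A.

**Theorem 1** *Assume (2) and (3), with $\tau\ge1/p$, $s\tau\le\ell^{-2}$ and $s\le p^{1/10}$. With probability at least $1-p^{-5}$, Algorithm 1 returns a positive definite $\hat\Omega$ with $O(ps)$ nonzeros such that*

$$\|\hat\Omega-\Omega\|=O(s\tau),$$

*and the following hold.*

*(a) It makes $\tilde O(p^2/s)$ queries.*

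*(b) If $C=AA^T$ is given by $A\in\mathbb R^{p\times n}$ with $n\ge\tau^{-2}$, it takes time $\tilde O(np^2/s)$ with ordinary matrix multiplication.*

*(c) If also $n\le p^{1/4}$ and $s\le p^{1/16}$, it can be implemented in time $p^{2+o(1)}/s$.*

**Corollary 1** *Let the samples be independent and Gaussian. Let $\Omega$ satisfy the first two conditions of (3) and lie in the $\ell_q$ ball of radius $s_0$, with $0\le q<1$. Set $\tau=c\sqrt{\log p/n}$ for a large constant $c$, and $s=s_0\tau^{-q}$. If $n\le p^{1/4}$, $s\le p^{1/16}$ and $s\tau\le\ell^{-2}$, then an estimator computable in time $p^{2+o(1)}/s$ satisfies*

$$\mathbb E\|\hat\Omega-\Omega\|^2=O\big(s_0^2(\log p/n)^{1-q}\big).$$

This matches the minimax lower bound of [5, Theorem 5]. For $q=0$, the condition $s\tau\le\ell^{-2}$ reads $n\gtrsim s^2\log^5p$, while the rate tends to zero only when $n\gg s^2\log p$. For $q>0$ and $n$ a small power of $p$, the time is truly subquadratic even when $s_0$ is constant.

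## 3 Leveraging Landmark Columns

Let $M_1=M+4M^5$ and $z=\lceil\log_2\sqrt s\,\rceil$. For $a=0,\dots,z$, define resolutions and sampling rates

$$\theta_a=2^a\cdot4M_1\tau,\qquad \pi_a=\min(1,\ell^64^a/s).$$

A *landmark family* is a chain $\mathcal L_0\subseteq\dots\subseteq\mathcal L_z=[p]$, where $\mathcal L_a=\{m:u_m\le\pi_a\}$ for independent uniform $u_m\in[0,1]$. We draw two independent families $\mathcal L$ and $\mathcal L'$.

Lemma 2 defines, for every $m$ and $a$, a sparse vector $w_m^a$ with $\|Cw_m^a-e_m\|_\infty\le\theta_a$. We compute it only for $m\in\mathcal L_a\cup\mathcal L'_a$.

### 3.1 Finding the Pattern

For $k\in\mathcal L_a$, let $\Lambda_a(k)=\{i:|w_k^a(i)|>3M\theta_a\}$. Let $S$ be the smallest symmetric set of pairs that contains $(i,m)$ whenever

- $m\in\Lambda_z(i)$, or
- $i,j\in\Lambda_a(k)$ and $m\in\Lambda_a(j)$ for some $a$ and some $k,j\in\mathcal L_a$.

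Write $S_i=\{m:(i,m)\in S\}$. The set $S$ may miss most edges of the graph. Lemma 4 shows that the missed edges form few four-cycles.

### 3.2 Fitting the Values

Regressing variable $i$ on $S_i$ would be biased by its missed neighbors. Instead, we use landmark columns as test vectors for the equation $Cb=e_i$. Define

$$v_m^a=w_m^a-w_m^{a+1},\quad x_m^a=Cv_m^a\quad(a<z),\qquad v_m^z=w_m^z,\quad x_m^z=Cw_m^z-e_m.$$

For all $c\le a$ and $m\in\mathcal L'_c$, list the coordinates $k$ with $|x_m^a(k)|>\theta_c$. Let $U_i$ be the union of $S_i$ and the lists of all $m\in S_i$.

For column $i$, set $f_m^a(b)=\langle v_m^a,Cb-e_i\rangle$ and $\lambda_1=2M\theta_0$. Let $b_i$ minimize

$$\Phi_i(b)=\sum_{a=0}^z\frac1{\pi_a}\sum_{m\in S_i\cap\mathcal L'_a}\big(|f_m^a(b)|-\lambda_1\big)_+^2
\quad\text{s.t.}\quad \|b\|_1\le M,\ \ \mathrm{supp}(b)\subseteq U_i, \tag{5}$$

to within additive error $\xi:=s\tau^2/\ell^5$.

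Let $\lambda_2=6(z+1)\lambda_1$. Set $B'_{mi}=\mathrm{soft}(b_i(m),2\lambda_2)$ on $S$, and zero elsewhere. As in [4], let $B_{mi}=B_{im}$ be whichever of $B'_{mi},B'_{im}$ is smaller in absolute value.

### 3.3 Sampling the Corrected Matrix

Let $J$ be the indicator matrix of $\{|H|>\lambda\}$. Lemma 6 gives an integer $\bar s\asymp s$, depending only on $M$ and $s$, with $\|J\|\le\bar s$. Individual rows of $J$ may still be dense, so we first estimate the degrees.

Read each column of $H$ independently with probability $\pi=\min(1,200\ell/\bar s)$. If $n_i$ ones of $J$ are seen in row $i$, let $d_i$ be the least of $\bar s,2\bar s,4\bar s,\dots$ that is at least $2n_i/\pi$.

All entries of $T$ with $|H_{ij}|>2^z\lambda$ are found by Lemma 1 and kept exactly. The rest of $T$ is divided into pieces. The piece $(a,d,d')$, for $a<z$, consists of the entries with

$$2^a\lambda<|H_{ij}|\le2^{a+1}\lambda,\qquad d_i=d,\qquad d_j=d'.$$

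Transposing if necessary, assume $d\ge d'$. Set $h=\lceil\bar s^2/d\rceil$ and run $r=\lceil\ell^84^a\rceil$ independent rounds. In each round, assign every row and every column of the piece independently and uniformly to one of $h$ groups. Use Lemma 1 to find the entries of the piece whose row and column share a group, and multiply them by $h$. The estimate of the piece is the average over rounds. The sum of these estimates and the exact part is $\hat T$.

## 4 Lower Bounds

We now allow arbitrary adaptive linear measurements $\langle Q,C\rangle$, answered exactly, with unlimited computation between them. The proofs are in Appendix B.

**Theorem 2** *Fix $K\ge1$. Let $\ell^2\le s\le p^{1/3}$ and $s\tau\le\ell^{-2}$. Consider a randomized algorithm that succeeds with probability at least $0.9$ on every $(\Omega,C)$ satisfying (2) and (3). There is $c_K>0$ such that:*

*(a) achieving $\|\hat\Omega-\Omega\|\le Ks\tau$ requires at least $c_Kp^2/(s\ell)$ measurements;*

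*(b) achieving either $\|\hat\Omega-\Omega\|_F\le K\tau\sqrt{ps}$ or $\|\hat\Omega-\Omega\|_{L_1}\le Ks\tau$ requires at least $c_Kp^2/\ell$ measurements.*

Thus Theorem 1(a) is optimal up to logarithms. For the other two losses, so is reading all of $C$.

The hard inputs in Theorem 2 are perturbed covariances, as in [21], and do not have low rank. The next result applies when a thin factor $A$ is given explicitly.

**Theorem 3** *Fix $K\ge1$, $0<\alpha\le1/4$, $0\le\beta<\alpha/2$ and $\delta>0$. Let $n=\lceil p^\alpha\rceil$, $s=\lceil2p^\beta\rceil$ and $\tau=20\sqrt{\ell/n}$. Assume SETH for randomized algorithms. Then no algorithm running in time $O(p^{2-\delta}/s^2)$ achieves $\|\hat\Omega-\Omega\|\le Ks\tau$ with probability $2/3$ for all $A\in\mathbb R^{p\times n}$ and $\Omega$ satisfying (2) and (3).*

## 5 Conclusions

We determined, up to logarithms, how many linear measurements of the covariance are needed for the guarantees of CLIME. The answer is $p^2/s$ in spectral norm and $p^2$ in the Frobenius and matrix $L_1$ norms. The spectral algorithm gives a minimax estimator in truly subquadratic time.

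The upper bound needs a known bound $s$ and a bounded condition number. The latter is assumed in the minimax theory [5], but not by CLIME itself. The lower bounds concern all inputs satisfying (2), and do not assert hardness for independent Gaussian samples. For running time, a factor $s$ remains between Theorems 1 and 3. The logarithmic factors are large, and we make no claim about practical speed.

# Supplement

## A Accuracy and Cost of Algorithm 1

Each probabilistic statement in this appendix fails with probability at most $p^{-20}$. We use fewer than $p^5$ of them and work on the event that all hold.

By (3), the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and the graph $\{|\Omega|\ge\tau\}$ has degree at most $s$. Also, $\sum_m\min(|\Omega_{mi}|,\mu)\le\min(s\mu,M)$ for every $\mu\ge\tau$. We will repeatedly use

$$|\mathrm{soft}(x+e+y,\mu)-x|\le\min(|x|,2\mu)+|y|\ \text{ if }|e|\le\mu,\qquad (|y|-\mu)_+\le \frac{y^2}{4\mu}. \tag{6}$$

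### A.1 Searching and Solving at a Given Resolution

**Lemma 1** *Let $X=X'+X''$ be an $m_1\times m_2$ matrix, with $m_1,m_2\le p$ and $\|X''\|_\infty\le\lambda_0$. For $\theta>0$, put*

$$g=\max\{1,\lfloor\min(\theta/(8\lambda_0),\sqrt s)\rfloor\},\qquad \kappa=\sum_{i,j}\min\big(1,(X'_{ij})^2/\theta^2\big).$$

*All entries with $|X_{ij}|\ge\theta$ can be listed using $O(\ell\lceil m_1/g\rceil\lceil m_2/g\rceil+s\kappa)$ bilinear queries to $X$.*

*Proof:* If $g=1$, read $X$. Otherwise divide $X$ into cells of size at most $g\times g$. For a cell $Y$, query $Z=u^TYv$ with independent random sign vectors $u,v$.

Suppose $|Y_{ij}|\ge\theta$. Flipping $u_i$ and $v_j$ gives four values of $Z$ whose alternating sum is $\pm4Y_{ij}$. Hence $\mathbb P(|Z|\ge\theta)\ge1/4$.

Suppose instead that the part of $X'$ in the cell has Frobenius norm at most $\theta/8$. Then $\mathbb EZ^2=\|Y\|_F^2\le(\theta/8+g\lambda_0)^2\le\theta^2/16$, so $\mathbb P(|Z|\ge\theta)\le1/16$.

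Repeat $O(\ell)$ times, and read in full each cell for which $|Z|\ge\theta$ in at least one eighth of the trials. By Hoeffding's inequality, every cell of the first kind is read and none of the second kind is. At most $64\kappa$ cells are not of the second kind, and each has at most $s$ entries. ∎

In all our applications $\lambda_0\asymp\tau$ and $\theta\ge\tau$, so $g\asymp\min(\theta/\tau,\sqrt s)$.

**Lemma 2** *For every $a$ and $m$, there is a vector $w_m^a$, computed deterministically from $C$, with $O(s)$ nonzeros and*

$$\|w_m^a\|_1\le M_1,\quad \|w_m^a-\omega_m\|_2^2=O(s\theta_a^2),\quad \|Cw_m^a-e_m\|_\infty\le\theta_a,\quad \|w_m^a-\omega_m\|_\infty\le2M\theta_a.$$

*The vectors for all landmarks can be found with $\tilde O(p^2/s+ps^2)$ queries.*

*Proof:* Starting from $w_{(0)}=0$ and $\mu_0=M$, iterate

$$w_{(t+1)}=\mathrm{soft}\big(w_{(t)}+(e_m-Cw_{(t)})/M,\ \mu_t\big),\qquad \mu_{t+1}=\max\Big\{\Big(1-\frac1{2M^2}\Big)\mu_t,\ \frac{\theta_a}{2M}\Big\}.$$

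Let $\psi(\mu)^2=\min(4s\mu^2,2M\mu)$. This bounds $\sum_k\min(\Omega_{km}^2,4\mu^2)$. We claim that

$$\|w_{(t)}-\omega_m\|_2\le2M^2\psi(\mu_t),\qquad \|w_{(t)}\|_1\le M_1.$$

Both hold at $t=0$. Assume they hold at $t$. The argument of the threshold is $\omega_m+e+y$, where $y=(I-\Sigma/M)(w_{(t)}-\omega_m)$ and $\|e\|_\infty\le M_1\tau/M\le\mu_t/2$. Since $\|I-\Sigma/M\|\le1-M^{-2}$, (6) gives

$$\|w_{(t+1)}-\omega_m\|_2\le(2M^2-1)\psi(\mu_t)\le2M^2\psi(\mu_{t+1}).$$

Also $|w_{(t+1)}|\le|\omega_m|+(|y|-\mu_t/2)_+$, so $\|w_{(t+1)}\|_1\le M+\|y\|_2^2/(2\mu_t)\le M_1$. This proves the claim. A nonzero coordinate of $w_{(t+1)}$ requires $|\Omega_{km}|>\mu_t/4\ge\tau$ or $|y_k|>\mu_t/4$, so there are $O(s)$ of them.

After $O(\ell)$ steps, $\mu_t$ equals $\mu=\theta_a/(2M)$. Every $O(s)\times O(s)$ submatrix of $C-\Sigma$ has norm $O(s\tau)=o(1)$. From then on, successive differences therefore contract in $\ell_2$ by the factor $1-M^{-2}+o(1)$. After $O(\ell)$ more steps, $\|w_{(t+1)}-w_{(t)}\|_2\le\mu$. Thresholding moves each coordinate by at most $\mu$, so $\|e_m-Cw_{(t)}\|_\infty\le2M\mu=\theta_a$. Take $w_m^a=w_{(t)}$. The last bound follows from $w_m^a-\omega_m=\Omega(\Sigma w_m^a-e_m)$.

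One step needs the residual $e_m-Cw_{(t)}$ on the current support and wherever it exceeds $M\mu_t\ge\theta_a/2$ in absolute value. The residual equals $\Sigma(\omega_m-w_{(t)})$ up to entrywise error $M_1\tau$. So Lemma 1 applies to the block of landmark residuals, with $\kappa=O(s)$ per column. Level $a$ has $O(p\pi_a)$ landmarks, and costs $\tilde O(p^2\pi_a/4^a+ps^2)=\tilde O(p^2/s+ps^2)$ queries. ∎

### A.2 A Norm That Counts Four-Cycles

Define $\nu(X)=\|(X^TX)\circ(X^TX)\|^{1/4}$.

**Lemma 3** *The following hold.*

*(a) If $|X|\le Y$, then $\nu(X)\le\nu(Y)$.*

*(b) $\nu(X+Y)\le\nu(X)+\nu(Y)$.*

*(c) If $N=X^T\Sigma X$, then $\|N\circ N\|\le M^2\nu(X)^4$.*

*(d) Suppose all row and column sums of $|X|$ are at most $\sigma$. If all rows, or all columns, have $\ell_2$ norm at most $\rho$, then $\nu(X)^4\le\sigma^2\rho^2$.*

*Proof:* Part (a) follows from monotonicity of the spectral norm on nonnegative matrices.

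Let $X\odot Y$ have columns $x_i\otimes y_i$. Its Gram matrix is $(X^TX)\circ(Y^TY)$, so $\nu(X)^2=\|X\odot X\|$. For a unit vector $u$, Cauchy–Schwarz gives

$$\sum_{i,j}|u_iu_j|\,|(X^TX)_{ij}|\,|(Y^TY)_{ij}|\le\nu(X)^2\nu(Y)^2.$$

Hence $\|X\odot Y\|\le\nu(X)\nu(Y)$. Expanding $(X+Y)\odot(X+Y)$ proves (b).

Part (c) follows from $N\circ N=(X\odot X)^T(\Sigma\otimes\Sigma)(X\odot X)$.

For (d), bounding the spectral norm by the largest row sum gives $\nu(X)^4\le\max_i\|X^Tx_i\|_2^2$. If the columns are bounded, use $\|X\|\le\sigma$. If the rows are bounded, use $\|X^Tx_i\|_2\le\rho\|x_i\|_1$. ∎

Put $t_a=20s/(\ell^54^a)$. Then $\theta_a^2t_a=O(\xi)$, and $\pi_at_a=20\ell$ unless $\pi_a=1$. We use the following *hitting property*: a fixed set with more than $t_a$ elements meets $\mathcal L_a$, except with probability $p^{-20}$. The same holds for $\mathcal L'_a$.

**Lemma 4** *We have $|S_i|\le2s^3$ for all $i$. Let $Y$ equal $|\Omega|$ on the pairs outside $S$ where $|\Omega|>5M\theta_0$, and zero elsewhere. Then $\nu(Y)^4=O(s\tau^2)$.*

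*Proof:* Let $\Gamma_a$ be the graph $\{|\Omega|>5M\theta_a\}$, with loops allowed. Its degree is at most $\Delta=1/(5\theta_a)$. By Lemma 2, $\Lambda_a(k)$ contains all neighbors of $k$ in $\Gamma_a$, and contains only neighbors of $k$ in $\{|\Omega|\ge\tau\}$. Thus $|S_i|\le s+s^3$ and $\Gamma_z\subseteq S$. So $Y=\sum_{a<z}Y_a$, where $Y_a$ is symmetric, is supported on $\Gamma_a\setminus(\Gamma_{a+1}\cup S)$, and has entries at most $10M\theta_a$.

Fix $a$ and a pair $(i,m)$. Call $k$ *rich* if it has more than $t_a$ common neighbors with $m$ in $\Gamma_a$. Suppose $i$ has more than $t_a$ rich neighbors. By the hitting property, one of them lies in $\mathcal L_a$, and so does one of its common neighbors with $m$. Then $(i,m)\in S$.

Hence, if $(i,m)\notin S$, then $i$ has at most $t_a$ rich neighbors. The number of walks $i,k,j,m$ in $\Gamma_a$ is then at most $t_a\Delta+\Delta t_a$. Therefore

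$$\sum_j(Y_a^TY_a)_{ij}^2=\sum_{m,k,j}(Y_a)_{im}(Y_a)_{ik}(Y_a)_{kj}(Y_a)_{jm}\le(10M\theta_a)^4\cdot\Delta\cdot2\Delta t_a=O(\xi).$$

So $\nu(Y_a)^4=O(\xi)$, and Lemma 3(b) gives $\nu(Y)^4=O(\ell^4\xi)$. ∎

### A.3 Accuracy of the Local Fit

**Lemma 5** *There is a nonnegative matrix $\Xi$, each of whose columns has squared $\ell_2$ norm $O(s\tau^2)$, such that $|b_i(m)-\Omega_{mi}|\le\lambda_2+\Xi_{mi}$ for all $m\in S_i$.*

*Proof:* Condition on $\mathcal L$ and fix $i$. The set $S_i$ is then fixed. The vectors $v_m^a,x_m^a$ are defined for every $m$ and do not depend on $\mathcal L'$. By Lemma 2 and (2),

$$\|x_m^a\|_\infty\le3\theta_a,\qquad |f_m^a(\omega_i)|\le2M_1M\tau\le M\theta_0.$$

*Step 1: the minimum in (5) is small.* Let $b^*$ be the restriction of $\omega_i$ to $U_i$, which is feasible. For $m\in S_i\subseteq U_i$,

$$f_m^a(b^*)=f_m^a(\omega_i)-\sum_{k\notin U_i}\Omega_{ki}\,x_m^a(k).$$

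Let $\bar x_m^a$ keep only the coordinates of $x_m^a$ that exceed $\theta_0$ in absolute value. The other coordinates contribute at most $M\theta_0$, so

$$\big(|f_m^a(b^*)|-\lambda_1\big)_+\le\sum_{k\notin U_i}|\Omega_{ki}|\,|\bar x_m^a(k)|. \tag{7}$$

For each $k$ and $c\le a$, consider the fixed set $V=\{m\in S_i:|x_m^a(k)|>\theta_c\}$. If $|V|>t_c$, then $V$ meets $\mathcal L'_c$, and so $k\in U_i$. If $|V|\le t_c$, then $|V\cap\mathcal L'_a|=O(\pi_at_c)$. This is trivial when $\pi_a=1$, and otherwise follows from the Chernoff bound since $\pi_at_c\ge20\ell$. Thus every $k\notin U_i$ satisfies

$$\frac1{\pi_a}\sum_{m\in S_i\cap\mathcal L'_a}\bar x_m^a(k)^2\le\sum_{c\le a}9\theta_c^2\cdot O(t_c)=O(\ell\xi).$$

Apply Minkowski's inequality to (7), use $\|\omega_i\|_1\le M$, and sum over $a$. This gives $\Phi_i(b^*)=O(\ell^2\xi)$, and hence $\Phi_i(b_i)=O(\ell^2\xi)$.

*Step 2: the fit extends from the landmarks to all of $S_i$.* We show that, for each $a$ and simultaneously for all $b$ with $\|b\|_1\le M$,

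$$\sum_{m\in S_i}f_m^a(b)^2\,\mathbf 1\{|f_m^a(b)|>4\lambda_1\}=O\big(\ell\,\Phi_i(b)+\ell^2\xi\big). \tag{8}$$

This is immediate if $\pi_a=1$. Otherwise $a<z$, and $f_m^a(b)=f_m^a(\omega_i)+\langle x_m^a,b-\omega_i\rangle$ has size $O(\theta_a)$. It therefore suffices to consider the $O(\ell)$ scales $\eta=\lambda_1,2\lambda_1,4\lambda_1,\dots$ up to $O(\theta_a)$.

Fix $\eta$. Write $b$ as the mean of a random vector in $\{0,\pm Me_1,\dots,\pm Me_p\}$. By Hoeffding's inequality, some average $\tilde b$ of $R=O(\ell\theta_a^2/\eta^2)$ such vectors satisfies $|f_m^a(b)-f_m^a(\tilde b)|\le\eta$ for all $m$.

There are at most $(2p+1)^R$ such averages. Each defines a fixed set $V=\{m\in S_i:|f_m^a(\tilde b)|>3\eta\}$, and $\mathbb P(|V\cap\mathcal L'_a|<\pi_a|V|/2)\le e^{-\pi_a|V|/8}$. By a union bound, all these sets satisfy $\pi_a|V|\le2|V\cap\mathcal L'_a|+O(\ell R)$.

If $m\in S_i$ and $|f_m^a(b)|>4\eta$, then $m\in V$. If $m\in V$, then $|f_m^a(b)|-\lambda_1>\eta$. Hence

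$$\eta^2\,\big|\{m\in S_i:|f_m^a(b)|>4\eta\}\big|\le2\Phi_i(b)+O(\ell^2\theta_a^2/\pi_a)=2\Phi_i(b)+O(\ell\xi).$$

Summing over $\eta$ proves (8).

*Step 3: telescoping.* Since $\sum_av_m^a=w_m^0$ and $C$ is symmetric,

$$\sum_af_m^a(b_i)=\big(b_i(m)-\Omega_{mi}\big)+\langle Cw_m^0-e_m,\ b_i-\omega_i\rangle+\langle w_m^0,\ C\omega_i-e_i\rangle.$$

The last two terms total at most $3M\theta_0$ in absolute value. Set $\Xi_{mi}=\sum_a|f_m^a(b_i)|\,\mathbf 1\{|f_m^a(b_i)|>4\lambda_1\}$ for $m\in S_i$, and zero otherwise. Then

$$|b_i(m)-\Omega_{mi}|\le4(z+1)\lambda_1+3M\theta_0+\Xi_{mi}\le\lambda_2+\Xi_{mi}.$$

By Step 1 and (8), each of the $O(\ell)$ summands in column $i$ of $\Xi$ has squared norm $O(\ell^3\xi)$. The column therefore has squared norm $O(\ell^5\xi)=O(s\tau^2)$. ∎

### A.4 Correction and Sampling

**Lemma 6** *We have $\|T-\Omega\|=O(s\tau)$ and $\|J\|=O(s)$.*

*Proof:* By Lemma 5, $|B|\le|B'|\le|\Omega|+(\Xi-\lambda_2)_+$. So (6) gives $\|B\|_{L_1}\le M+O(s\tau)\le2M$. The symmetric matrix $D=B-\Omega$ thus has absolute row and column sums at most $3M$.

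On $S$, (6) gives $|B'-\Omega|\le\min(|\Omega|,4\lambda_2)+\Xi$. Outside $S$ we have $D=-\Omega$, and $5M\theta_0\le4\lambda_2$. Hence

$$|D|\le\min(|\Omega|,4\lambda_2)+Y+\min(|D|,\Xi)+\min(|D|,\Xi^T).$$

Each of the four terms has $\nu^4=O(s\tau^2)$:

- For the first, Lemma 3(d) gives $O(s^3\lambda_2^4)=O(\ell^4s^3\tau^4)$, and $s\tau\le\ell^{-2}$.
- The second is covered by Lemma 4.
- For the last two, use Lemma 3(d) with $\sigma=3M$ and $\rho^2=O(s\tau^2)$.

By Lemma 3(a)–(c), $N=D\Sigma D$ satisfies $\|N\circ N\|=O(s\tau^2)$.

The last term of (4) has entries at most $4M^2\tau=\lambda/2$. Split each entry of $N$ into a part of size at most $\lambda/2$ and its excess. Then (6) gives

$$|T-\Omega|\le\min(|\Omega|,2\lambda)+\frac{N\circ N}{2\lambda}.$$

Moreover, $|H_{ij}|>\lambda$ forces $|\Omega_{ij}|>\lambda/4$ or $|N_{ij}|>\lambda/4$. So

$$J\le\mathbf 1\{|\Omega|\ge\tau\}+16\,(N\circ N)/\lambda^2.$$

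Taking spectral norms in both displays completes the proof. ∎

We use two bounds from [19], for independent random matrices with dimensions at most $p$.

- *Matrix Chernoff.* If the $Z_k$ are positive semidefinite with $\|Z_k\|\le R$, then $\|\sum Z_k\|=O(\|\sum\mathbb EZ_k\|+\ell R)$.
- *Matrix Bernstein.* If the $Z_k$ are centered with $\|Z_k\|\le R$, and $\|\sum\mathbb EZ_kZ_k^T\|$ and $\|\sum\mathbb EZ_k^TZ_k\|$ are at most $v$, then $\|\sum Z_k\|=O(\sqrt{\ell v}+\ell R)$.

**Lemma 7** *The sampler of Section 3.3 makes $\tilde O(p^2/s+ps^3)$ queries, and $\|\hat T-T\|=O(s\tau)$.*

*Proof:* Let $\deg_i$ be the $i$-th row sum of $J$. Since $\|J\|\le\bar s$, we have $\deg_i\le\bar s^2$ and $\sum_i\deg_i\le p\bar s$. The Chernoff bound gives $\deg_i\le d_i=O(\deg_i+s)$. Hence $d_i=O(s^2)$, $\sum_id_i=O(ps)$, and there are $O(\ell^3)$ pieces.

Fix a piece $X$, with $\theta=2^a\lambda$ and $d\ge d'$. Then $\|X\|\le2\theta\bar s$, and each row and column has at most $d$ nonzeros. Also $h=O(s)$ and $hd=O(s^2)$. For each column group $G$ in each round, the matrix and scalar Chernoff bounds give

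$$h\|X_{\cdot,G}\|^2=O(\theta^2s^2+\ell\theta^2hd)=O(\ell\theta^2s^2),$$

$$h^2\|X_{i,G}\|_2^2=O\big(h^2\theta^2(d/h+\ell)\big)=O(\ell\theta^2s^2)\quad\text{for all }i.$$

Condition on the column groups. In one round, row $i$ of the estimate is a vector $y_i$, equal to $h$ times row $i$ of $X$ restricted to a uniformly random group. These vectors are independent across rows and rounds, and $\mathbb Ey_i$ is row $i$ of $X$.

The error is thus a sum of independent centered terms $e_i(y_i-\mathbb Ey_i)^T/r$, each of norm $O(\sqrt\ell\,\theta s/r)$. In each round, $\sum_i\mathbb Ey_iy_i^T$ is block diagonal with blocks $hX_{\cdot,G}^TX_{\cdot,G}$. By the two displays, both variance parameters are $O(\ell\theta^2s^2/r)$. Matrix Bernstein bounds the error by $O(\ell\theta s/\sqrt r)=O(s\tau/\ell^3)$. Summing over the pieces gives $O(s\tau)$.

For the cost, note that a bilinear query to $H$ takes one query to $C$. Apply Lemma 1 to submatrices of $H$, with $X'$ the corresponding part of $H\circ J$ and $\lambda_0=\lambda$. Suppose $p_d$ rows have $d_i=d$, so that $p_dd=O(ps)$. Each column group has size $O(p/h)$, so one round costs $\tilde O(p_dp/(h4^a)+ps^2)$ queries. All $r$ rounds cost

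$$\tilde O(p_dp/h+ps^3)=\tilde O(p^2/s+ps^3).$$

The degree estimates and the exact part obey the same bound. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1:* Lemmas 6 and 7 give $\|\hat\Omega-\Omega\|=O(s\tau)=o(1)$, so $\hat\Omega$ is positive definite. It is supported on $J$, which has $O(ps)$ ones.

(a) It remains to count the queries in Section 3.2. By Lemma 2, $x_m^a$ is within $\theta_0/2$, entrywise, of a vector with squared norm $O(s\theta_a^2)=O(s^2\tau^2)$. So each list has $O(s^2)$ elements, and Lemma 1 applies with $\kappa=O(s^2)$ per column. The lists for a given $(c,a)$ cost $\tilde O(p^2\pi_c/4^c+ps^3)$ queries.

It follows that $|U_i|=\tilde O(s^5)$. Program (5) then has $\tilde O(s^8)$ coefficients $e_k^TCv_m^a$, and each is one query. The total is $\tilde O(p^2/s+ps^8)=\tilde O(p^2/s)$.

(b) Store $A^Tw_m^a$ for each computed vector and iterate, and store $A^TB$. Forming these and all signed sums in Lemma 1 costs $\tilde O(nps^3)$. The terms of the queries that do not involve $C$ come from the sparse matrices $I$ and $B$, and cost $\tilde O(ps^4)$ in total. Each query then costs $O(n)$.

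Solve (5) by the Frank–Wolfe method. Its error after $t$ steps is $O(C_\Phi/t)$, where $C_\Phi$ is the curvature constant [9]. Here

$$C_\Phi\le2\max_{\|y\|_1\le2M}\sum_a\frac1{\pi_a}\sum_{m\in S_i}\langle Cv_m^a,y\rangle^2=\tilde O(1+s^4\tau^2),$$

because $\theta_a^2/\pi_a=O(s\tau^2)$. So $\tilde O(1/(s\tau^2)+s^3)$ steps suffice, each costing $\tilde O(s^8)$. Since $s^2\le\tau^{-2}\le n$, this is $\tilde O(ns^9)$ per column. The total time is $\tilde O(np^2/s+nps^9)=\tilde O(np^2/s)$.

(c) All but $\tilde O(p^2/s+nps^9)$ of the work lies in $\tilde O(s^2)$ matrix products. These are the first stages of Lemma 1 and the degree estimates. They have shapes $m_1\times n$ by $n\times m_2$, with $m_1,m_2\le p$ and $\sum m_1m_2=\tilde O(p^2/s)$.

By [13], an $m\times m^{0.31}$ by $m^{0.31}\times m$ product takes $m^{2+o(1)}$ operations. Use tiles of side $m=\lceil p^{0.81}\rceil$, so that $n\le m^{0.31}$. Including padding, the products cost $p^{o(1)}(p^2/s+s^2p^{1.81})$. For $s\le p^{1/16}$ and $n\le p^{1/4}$, both $s^2p^{1.81}$ and $nps^9$ are at most $p^2/s$. ∎

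*Proof of Corollary 1:* By Bernstein's inequality and a union bound, (2) holds with probability at least $1-p^{-5}$. The last condition of (3) follows from $\min(|x|,\tau)\le|x|^q\tau^{1-q}$. Run Algorithm 1, and return $I$ if it exceeds its time bound or if $\|\hat\Omega\|_F>2M\sqrt p$. The squared loss is always $O(p)$, and it is $O(s^2\tau^2)$ with probability at least $1-2p^{-5}$. ∎

## B Proofs of the Lower Bounds

### B.1 Linear Measurements

The construction follows the row-switching prior of [6], and the information bound follows [3]. Constants in this appendix may depend on $K$.

*Proof of Theorem 2:* Let $k=\lfloor s/4\rfloor$, $w=\lfloor p/(2k)\rfloor$, $m=kw$ and $\theta=100K\tau$. Split each row of an $m\times m$ matrix $X$ into $k$ segments of length $w$. Mark one uniformly random position in each segment, independently. For (a), give each row an independent fair bit. For (b), give each segment one. A marked entry equals $\theta$ if its bit is one, and all other entries are zero.

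Let $\mathcal E(X)$ be the symmetric $p\times p$ matrix with $X$ and $X^T$ as off-diagonal blocks and zeros elsewhere. With $G$ a standard Gaussian matrix and $\sigma=\tau/(8\sqrt\ell)$, set

$$\Omega=I-\mathcal E(X),\qquad C=I+\mathcal E(X+\sigma G).$$

With probability $1-o(1)$, each column has at most $2k$ marks and $\sigma\|G\|_\infty\le\tau/2$. Then $\|\mathcal E(X)\|_{L_1}\le2k\theta=o(1)$, so (3) holds. The Neumann series gives $\|\Sigma-I-\mathcal E(X)\|_\infty=O(k\theta^2)=o(\tau)$, so (2) holds.

*An accurate estimate reveals most bits.* Let $\hat X$ be the negative of the block of $\hat\Omega$ corresponding to $X$. In (a), each row sum of $X$ is $0$ or $k\theta$, and $\|(\hat X-X)\mathbf 1\|_2^2\le K^2s^2\tau^2m$. Since $s\le5k$, rounding the row sums of $\hat X$ gets at most a fraction $0.01$ of the bits wrong.

In (b), declare a bit to be one if its segment of $\hat X$ has an entry above $\theta/2$. Each mistake forces an entry error of at least $\theta/2$. There are $mk$ bits and $m\ge p/4$, so either guarantee allows at most a fraction $0.1$ of mistakes. In all cases, the expected fraction of wrong bits is at most $0.2+o(1)<1/4$.

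*Few measurements cannot reveal most bits.* Suppose the algorithm makes $q<m^2$ measurements. Fix its randomness so that the expected fraction of wrong bits is still below $1/4$. After Gram–Schmidt and padding, the measurements are $\langle Q_t,X+\sigma G\rangle$ for adaptively chosen orthonormal $Q_1,\dots,Q_q$. Given $X$ and the past, answer $t$ is Gaussian with mean $\langle Q_t,X\rangle$ and variance $\sigma^2$.

For a bit $j$, let $X_j$ be the part of $X$ that it switches on, and let $Q_{t,j}$ be the restriction of $Q_t$ to its segments. Condition on all marks and all other bits, and consider the Kullback–Leibler divergence of the transcript with bit zero from the transcript with bit one. By the chain rule, its average over the conditioning is

$$\mathrm{KL}_j=\frac1{2\sigma^2}\,\mathbb E_0\sum_t\langle Q_t,X_j\rangle^2,$$

where $\mathbb E_0$ conditions on bit $j$ being zero.

Under this conditioning, $X_j$ is independent of the $Q_t$. Orthonormality gives $\sum_t\langle Q_t,\mathbb EX_j\rangle^2\le k\theta^2/w$. Independence of the segments bounds the variance of $\langle Q_t,X_j\rangle$, given $Q_t$, by $\theta^2\|Q_{t,j}\|_F^2/w$. We also have $\sum_j\|Q_{t,j}\|_F^2=1$, and $\mathbb E_0\le2\mathbb E$ on nonnegative variables. If there are $b$ bits, then

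$$\frac1b\sum_j\mathrm{KL}_j\le\frac{\theta^2}{2\sigma^2w}\Big(k+\frac{2q}b\Big)=o(1)+O\Big(\frac{\ell q}{wb}\Big).$$

By Pinsker's and Jensen's inequalities, average error at most $1/4$ forces the left side to be at least $1/2$. Hence $q\gtrsim wb/\ell$. Taking $b=m$ proves (a), and taking $b=mk$ proves (b). ∎

### B.2 Running Time

We use the following result of [12, Theorem 1.6 and Section 6]. Fix $\gamma>1$ and $\epsilon>0$. We are given $N$ vectors in $\{0,1\}^d$, with $d=N^{o(1)}$, and a threshold $t\ge1/\gamma$. Under SETH, no $O(N^{2-\epsilon})$ time algorithm distinguishes whether the largest inner product between two of the vectors is at least $\gamma t$ or at most $t$. Under randomized SETH, the same reduction rules out randomized algorithms.

*Proof of Theorem 3:* Suppose such an estimator exists. We may assume $\delta\le1/2$. Take $\gamma=13K$ and $\eta=\delta/8$. Call a pair of vectors *high* if its inner product exceeds $t$. We answer yes only after finding and checking a high pair, so it suffices to consider yes instances.

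First test $N^{2-\eta}$ random pairs. If more than $N^{2\eta}$ pairs are high, this finds one with probability $1-o(1)$.

Otherwise, run $N^{7\eta}$ trials. In each trial, keep each vector independently with probability $N^{-3\eta}$ and replace the others by zero. With probability at least $N^{-6\eta}/2$, a fixed best pair survives and no other high pair does. Call such a trial *good*.

In each trial, choose the least $p$ with $p\ge hN$, where $h=\lfloor s/2\rfloor$. Then $p/s=O(N)$. Let $U\in\mathbb R^{p\times d}$ contain $h$ copies of each vector, padded with zero rows. Let $F\in\mathbb R^{p\times(n-d)}$ have independent uniform entries $\pm(n-d)^{-1/2}$. Run the estimator, cut off at its time bound, on

$$A=\big[\sqrt{\tau/(2t)}\;U,\ \ F\big].$$

By Hoeffding's inequality, $\|FF^T-I\|_\infty\le\tau/4$ with probability $1-o(1)$.

Consider a good trial. Let $W$ agree with $\frac\tau{2t}UU^T$ on the diagonal $h\times h$ blocks and on the two blocks of the best pair, and vanish elsewhere. All discarded entries are at most $\tau/2$. The matrix $\Omega=I-W$ has at most $s$ nonzeros per column, and $\|W\|_\infty=O(\tau d)$. Since $\beta<\alpha/2$, we have $s\tau d^2=o(1)$. Hence (3) holds, and $\|\Sigma-I-W\|_\infty=O(s\tau^2d^2)=o(\tau)$, so (2) holds as well.

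If the estimator succeeds, the average of each $h\times h$ block of $\hat\Omega$ is within $Ks\tau/h\le3K\tau$ of the truth. The blocks of the best pair have true average at most $-6.5K\tau$. Every other off-diagonal block has true average zero. So the off-diagonal block with the smallest estimated average identifies the pair, which we then check.

With probability $1-o(1)$, some good trial succeeds. Building $A$ costs $O(np)=O(N^{3/2})$, and the estimator costs $O(p^{2-\delta}/s^2)=O(N^{2-\delta})$. The total time is $N^{2-\eta+o(1)}$, which contradicts [12]. ∎
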